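# Online Linear Regression with Paid Stochastic Features via Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Merlis, Jang, and Cesa-Bianchi (2026) studied online linear regression in which the learner can pay for less noisy features. They showed that, up to logarithmic factors, the optimal regret is $\sqrt T$ when the noise covariance at each payment is known and $T^{2/3}$ when it is not. We give an elementary proof of this result. It covers their two algorithms with the original tuning and parameter dependence, as well as both lower bounds. A variance computation replaces matrix martingale concentration, and both lower bounds come from perturbing a single instance. The argument also removes all logarithmic factors from the optimal rate for known covariances, and shows that $\sqrt T$ regret is unavoidable even when the noise variance is analytic in the payment.

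## 1 Introduction

In online regression with paid features, a learner predicts $y_t=x_t^\top\theta^*$ from a noisy copy of $x_t\in\mathbb R^d$. Before seeing this copy it chooses a payment, which might buy a more precise measurement or a less heavily privatized record. Its loss is the squared error plus a multiple of the payment, and it competes with the best fixed pair of a payment and a linear predictor.

Merlis, Jang, and Cesa-Bianchi (2026), henceforth MJC, introduced this model and determined its regret rates. Their upper bounds rest on a confidence bound that holds for all rounds, payments and predictors at once. To obtain it, they split the estimation error into four terms, truncate the samples using a tail bound for subgaussian norms, and apply the matrix Azuma inequality to three martingales. We show that the theorems need no uniform confidence bound.

We begin with known covariances. Here the algorithm is greedy, so its regret is controlled by the *expected* estimation error. Once the label is appended to the feature vector, this error is a single quadratic form in a sum of centered rank-one matrices. The expected squared Frobenius norm of that sum is just a sum of variances. Nothing is lost relative to MJC, whose bound also charges each sample its squared Euclidean norm. The proof uses no good event, truncation or union bound.

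For unknown covariances the algorithm is optimistic. Optimism is needed only at the best action on the payment grid. That action is not random, so Hoeffding's scalar inequality suffices for it. The errors at the actions actually played are handled by the same variance bound.

Theorems 1–4 below contain the four theorems of MJC, in the same order and with better constants in the lower bounds. The proofs use only the textbook facts listed in Appendix C.

**Outline.** Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat known and unknown covariances, and Section 6 concludes. Two short calculations and the proofs of the lower bounds appear in the appendices.

## 2 Related Work

**Online learning with noisy and paid features.** Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011) study online regression with noisy features, and van der Hoeven et al. (2023) study classification with paid experts. The work closest to this one is MJC. The model, the loss estimators, both algorithms and the grid argument of Claim 1 are theirs. Kim, Jang, and Yun (2026) obtain the same rates for a logistic version of the problem. They also use uniform confidence bounds, derived by symmetrization and contraction.

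**Covariance estimation.** The concentration lemma of MJC combines results of Tropp (2012) and Hsu, Kakade, and Zhang (2012). Its truncation step is delicate: the increments are multiplied by the indicator of an event that depends on the whole trajectory, which need not preserve the martingale property. We instead treat outer products as vectors in a Euclidean space. This device is well known in kernel methods (Shawe-Taylor and Cristianini 2003; Zwald and Blanchard 2005). Our observation is that its second-moment form is enough here.

**Bandit techniques.** Treating the optimal action separately from the played actions is familiar from the analysis of MOSS (Audibert and Bubeck 2009; Lattimore and Szepesvári 2020, Chapter 9). Our lower bounds average Pinsker's inequality over alternatives, as in Auer et al. (2002). From MJC we take the Gaussian reduction and the noise profile under which all payments are equally good. They perturb this profile locally, following Kleinberg (2004), to prove the $T^{2/3}$ bound. We simplify the perturbation and use the same profile for the $\sqrt T$ bound.

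## 3 Setting

In round $t\in[T]$, the learner pays $c_t\in[0,1]$. Given the past and $c_t$, the environment independently draws $x_t\sim D_x$ and zero-mean noise $n_t\sim D_n(c_t)$. The learner sees $\hat x_t=x_t+n_t$, predicts $\hat y_t$, and then sees $y_t=x_t^\top\theta^*$. Both $D_x$ and $\theta^*$ are unknown. We write $\bar x=\mathbb E x_t$, and $\Sigma_n(c)$ for the covariance of $D_n(c)$.

**Notation.** The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The $\sigma$-field $\mathcal F_{t-1}$ contains the first $t-1$ rounds and the learner's choices made before $\hat x_t$ is drawn. A centered random vector or scalar $g$ is $\sigma^2$-subgaussian if $\mathbb E e^{u^\top g}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. As in MJC, $\tilde{\mathcal O}$ hides logarithmic factors and terms of lower order in $T$. We also give every bound explicitly.

**Regularity assumptions.** The covariances are monotone: $\Sigma_n(c')\preceq\Sigma_n(c)$ for $c\le c'$. The vectors $x_t-\bar x$ and $n_t$ are $R^2$-subgaussian at every payment, and $\|\theta^*\|,\|\bar x\|\le S$. Throughout,
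$$B=S^2(R^2d+S^2),\qquad V=48B.$$

**Optimality criterion.** Fix $\lambda>0$. For a sample $(\hat x,y)$ drawn at payment $c$, let
$$\ell(c,\nu)=\mathbb E(\hat x^\top\nu-y)^2+\lambda c,\qquad \ell^*(c)=\min_{\|\nu\|\le S}\ell(c,\nu),\qquad \ell^*=\inf_{c\in[0,1]}\ell^*(c).$$
Both algorithms use a grid $\mathcal C=\{1/K,2/K,\dots,1\}$ and choose actions from $\mathcal A=\mathcal C\times\{\nu:\|\nu\|\le S\}$. Fix a minimizer $(c^\circ,\nu^\circ)$ of $\ell$ on $\mathcal A$, and call its loss $\ell^\circ$.

**Claim 1.** *For all $c,c',\nu$,*
$$\ell(c',\nu)-\ell(c,\nu)=\nu^\top\big(\Sigma_n(c')-\Sigma_n(c)\big)\nu+\lambda(c'-c).\tag{1}$$
*Consequently, $\ell^\circ\le\ell^*+\lambda/K$.*

Next we append the label to the features. For $\|\nu\|\le S$, put $z=(S\hat x,y)$ and $w=(\nu/S,-1)$ in $\mathbb R^{d+1}$. Then
$$(\hat x^\top\nu-y)^2=w^\top zz^\top w,\qquad \|w\|^2\le2.\tag{2}$$

**Claim 2.** *At every payment, $\mathbb E\|z\|^4\le V^2/4$. Consequently, $0\le\ell\le V+\lambda$ on $\mathcal A$.*

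Both claims are proved in Appendix A.

### 3.1 Regret Definition

The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big((\hat y_t-y_t)^2+\lambda c_t\big)-T\ell^*.$$
Suppose the learner chooses $(c_t,\nu_t)\in\mathcal A$ before seeing $\hat x_t$ and predicts $\hat y_t=\hat x_t^\top\nu_t$. Its expected loss given $\mathcal F_{t-1}$ is then $\ell(c_t,\nu_t)$, so Claim 1 gives
$$\mathrm{Reg}(T)\le\frac{\lambda T}{K}+\mathbb E\sum_{t=1}^T\big(\ell(c_t,\nu_t)-\ell^\circ\big).\tag{3}$$

## 4 Regression with Known Noise Covariances

When $\Sigma_n(\cdot)$ is known, so is the right side of (1). A loss observed at one payment can therefore be moved to any other, which gives the estimator of MJC:
$$\hat L_t(c,\nu)=\sum_{s=1}^t\Big((\hat x_s^\top\nu-y_s)^2+\nu^\top\big(\Sigma_n(c)-\Sigma_n(c_s)\big)\nu+\lambda c\Big).$$
Denote its largest error by
$$D_t=\sup_{c\in[0,1],\ \|\nu\|\le S}\big|\hat L_t(c,\nu)-t\,\ell(c,\nu)\big|.$$

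**Proposition 1.** *However the learner chooses its payments, $\mathbb E D_t^2\le V^2t$ for every $t$.*

*Proof.* Let $z_s=(S\hat x_s,y_s)$ and $M_s=z_sz_s^\top-\mathbb E[z_sz_s^\top\mid\mathcal F_{s-1}]$. By (1) and (2),
$$\hat L_t(c,\nu)-t\,\ell(c,\nu)=\sum_{s=1}^t\Big((\hat x_s^\top\nu-y_s)^2+\lambda c_s-\ell(c_s,\nu)\Big)=w^\top\Big(\sum_{s=1}^tM_s\Big)w.$$
Hence $D_t\le2\|\sum_{s\le t}M_s\|_F$. Each entry of $M_s$ is a martingale difference, so cross terms between different rounds have mean zero. Centering does not increase second moments. Therefore
$$\mathbb E\Big\|\sum_{s=1}^tM_s\Big\|_F^2=\sum_{s=1}^t\mathbb E\|M_s\|_F^2\le\sum_{s=1}^t\mathbb E\|z_sz_s^\top\|_F^2=\sum_{s=1}^t\mathbb E\|z_s\|^4\le\frac{V^2t}{4},$$
where the last step is Claim 2. ∎

> **Algorithm 1 (MJC; known covariances).** The parameters are $K$ and numbers $\gamma_t\ge0$. In round 1, play any action in $\mathcal A$. In round $t+1$, play
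> $$(c_{t+1},\nu_{t+1})\in\arg\min_{(c,\nu)\in\mathcal A}\ \hat L_t(c,\nu)+\gamma_t\|\nu\|^2.$$

MJC tune both of their algorithms through the increasing sequence
$$\alpha_t=\Big(R^2\big(d+2\sqrt{d\Lambda_t}+2\Lambda_t\big)+S^2\big(1+2\sqrt{\Lambda_t/d}\big)\Big)\sqrt{8(\Lambda_t+\ln d)},\qquad \Lambda_t=\ln\frac{3t(t+1)}{\delta}.$$
We need only the following bounds, which are immediate for $\delta\le1/T$ and $t\le T$:
$$(2R^2\ln T+S^2)\sqrt{8\ln T}\ \le\ \alpha_t\ \le\ \alpha_T=\tilde{\mathcal O}(R^2d+S^2).\tag{4}$$

**Theorem 1.** *For all $T,K\ge1$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le4V\sqrt T+\lambda+\frac{\lambda T}{K}+S^2\sum_{t=1}^{T-1}\frac{\gamma_t}{t}.\tag{5}$$
*In particular, the tuning of MJC, namely $K=\lceil\lambda T\rceil$, $\delta=1/T$ and $\gamma_t=2\alpha_t\sqrt t$, gives*
$$\mathrm{Reg}(T)=\tilde{\mathcal O}\big(S^2(R^2d+S^2)\sqrt T+\lambda\big).$$

*Proof.* Comparing the chosen action with $(c^\circ,\nu^\circ)$,
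$$t\,\ell(c_{t+1},\nu_{t+1})-D_t\le\hat L_t(c_{t+1},\nu_{t+1})\le\hat L_t(c^\circ,\nu^\circ)+\gamma_tS^2\le t\,\ell^\circ+D_t+\gamma_tS^2.$$
Proposition 1 gives $\mathbb ED_t\le V\sqrt t$. So round $t+1$ contributes at most $2V/\sqrt t+S^2\gamma_t/t$ to the sum in (3), while round 1 contributes at most $V+\lambda$. Since $\sum_{t<T}t^{-1/2}\le2\sqrt T-1$, we obtain (5).

Under the stated tuning, $\lambda T/K\le1$ and the last term of (5) is at most $4S^2\alpha_T\sqrt T$. The second bound follows from (4). ∎

**Remark 1.** Taking $\gamma_t=0$ and $K=T$ gives $\mathrm{Reg}(T)\le192B\sqrt T+2\lambda$, with no logarithm and without knowledge of $R$. Moreover, subgaussianity entered only through Claim 2. Thus (5) holds with $V=2\sup_c(\mathbb E\|z\|^4)^{1/2}$ whenever this quantity is finite. This covers, for example, the Laplace noise used in differential privacy.

**Tractability.** MJC also use their confidence bound to show that the regularized objective is convex with high probability. We do not reprove that bound, and the regret theorems do not require convexity. As MJC point out, the minimization at each grid point is a trust region subproblem, which is tractable even when it is nonconvex.

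**Statistical efficiency.** Together with Remark 1, the next result shows that the optimal dependence on $T$ is exactly $\Theta(\sqrt T)$.

**Theorem 2.** *For every algorithm and every $T\ge1$, some one-dimensional instance with the known noise variance $f(c)=\frac{1-c}{1+c}$ has $\mathrm{Reg}(T)\ge\sqrt T/128$.*

The proof is in Appendix B. It starts from a Gaussian instance in which all payments are equally good. Slightly raising the feature variance makes $c=1$ optimal, slightly lowering it makes $c=0$ optimal, and $T$ samples cannot reliably separate the two cases.

MJC prove the bound $\sqrt T/240$ with a discontinuous profile, and suggest that smooth profiles might allow logarithmic regret. Since $f$ is analytic, smoothness alone does not improve the worst-case rate.

## 5 Extension to Unknown Covariances

Without $\Sigma_n(\cdot)$, each payment is evaluated from its own samples. For each $c\in\mathcal C$, draw $T$ independent samples $(\hat x_{c,j},y_{c,j})$ in advance, and reveal the $j$-th when $c$ is paid for the $j$-th time. This does not change the law of the interaction. For $i\in[T]$, define
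$$\hat\ell_i(c,\nu)=\frac1i\sum_{j=1}^i(\hat x_{c,j}^\top\nu-y_{c,j})^2+\lambda c,\qquad \varepsilon_i(c)=\sup_{\|\nu\|\le S}\big|\hat\ell_i(c,\nu)-\ell(c,\nu)\big|.$$
For a learner that always pays $c$, we have $\hat L_i(c,\nu)=i\,\hat\ell_i(c,\nu)$. Proposition 1 therefore gives the following.

**Corollary 1.** *For all $c\in\mathcal C$ and $i\in[T]$, $\ \mathbb E\,\varepsilon_i(c)^2\le V^2/i$.*

The only other ingredient is a one-sided bound at the fixed action $(c^\circ,\nu^\circ)$. Let $H=8S^4+40R^2S^2\ln T$.

**Lemma 1.** *With probability at least $1-3/T$,*
$$\hat\ell_i(c^\circ,\nu^\circ)\le\ell^\circ+H\sqrt{(\ln T)/i}\qquad\text{for all }i\in[T].$$

*Proof.* The residual at this action is $r=x^\top(\nu^\circ-\theta^*)+n^\top\nu^\circ$. Write $r=\mu+g$, where $|\mu|\le2S^2$ and $g$ is centered and $5R^2S^2$-subgaussian. Since $r^2\le8S^4+2g^2$, Fact 1 gives
$$\Pr(r^2>H)\le\Pr(g^2>20R^2S^2\ln T)\le2/T^2.$$
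So, except with probability $2/T$, all $T$ sampled residuals satisfy $r_j^2=\min\{r_j^2,H\}$.

The variables $\min\{r_j^2,H\}$ are i.i.d., lie in $[0,H]$, and have mean at most $\mathbb Er^2$. By Hoeffding's inequality (Fact 2), the average of the first $i$ exceeds $\mathbb Er^2+H\sqrt{(\ln T)/i}$ with probability at most $1/T^2$. A union bound over $i\in[T]$ finishes the proof. ∎

Let $N_t(c)$ count the payments equal to $c$ in the first $t$ rounds.

> **Algorithm 2 (MJC; unknown covariances).** The parameters are $K$ and numbers $b_t\ge0$. In each round $t\le K$, play $(t/K,0)$. In each round $t>K$, play
> $$(c_t,\nu_t)\in\arg\min_{(c,\nu)\in\mathcal A}\ \hat\ell_{N_{t-1}(c)}(c,\nu)-\frac{b_t}{\sqrt{N_{t-1}(c)}}.$$

**Theorem 3.** *Let $T,K\ge1$, and suppose that $H\sqrt{\ln T}\le b_t\le b$ for all $t\le T$. Then Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le\big(2b+V\sqrt{1+\ln T}\big)\sqrt{KT}+\frac{\lambda T}{K}+(K+3)(V+\lambda).\tag{6}$$
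*In particular, the tuning of MJC, namely $K=\lceil T^{1/3}(\lambda/B)^{2/3}\rceil$, $\delta=1/(KT)$ and $b_t=9S^2\alpha_t$, gives*
$$\mathrm{Reg}(T)=\tilde{\mathcal O}\Big(\big(S^2(R^2d+S^2)\big)^{2/3}\lambda^{1/3}T^{2/3}\Big).$$

*Proof.* By Claim 2, the first $K$ rounds and the failure event of Lemma 1 together contribute at most $(K+3)(V+\lambda)$ to (3).

For $t>K$, put $i_t=N_{t-1}(c_t)$. On the event of Lemma 1, the objective of Algorithm 2 is at most $\ell^\circ$ at $(c^\circ,\nu^\circ)$, and hence also at its minimizer $(c_t,\nu_t)$. On this event,
$$\ell(c_t,\nu_t)-\ell^\circ\le\frac{b}{\sqrt{i_t}}+\varepsilon_{i_t}(c_t).$$
The right side is nonnegative, so we may bound its expectation without restricting to the event. No pair $(c_t,i_t)$ occurs twice. Cauchy–Schwarz therefore gives
$$\sum_{t>K}\frac1{\sqrt{i_t}}\le\sum_{c\in\mathcal C}2\sqrt{N_T(c)}\le2\sqrt{KT}$$
and, with Corollary 1,
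$$\mathbb E\sum_{t>K}\varepsilon_{i_t}(c_t)\le\Big(T\sum_{c\in\mathcal C}\sum_{i=1}^T\mathbb E\,\varepsilon_i(c)^2\Big)^{1/2}\le V\sqrt{KT(1+\ln T)}.$$
This proves (6).

By (4) and $9\sqrt8>20$, the stated tuning satisfies the hypothesis with $b=9S^2\alpha_T=\tilde{\mathcal O}(B)$. Substituting $K$ into (6) gives
$$\tilde{\mathcal O}\big(B^{2/3}\lambda^{1/3}T^{2/3}+B\sqrt T+K(B+\lambda)\big).$$
The last two terms, which also arise in the proof of MJC, are of lower order in $T$. ∎

The exponent $2/3$ cannot be improved. MJC prove the following statement with the constant $1/256$.

**Theorem 4.** *For every algorithm that is not given the noise variance profile and every $T\ge1$, some one-dimensional instance has $\mathrm{Reg}(T)\ge T^{2/3}/64$.*

The proof, in Appendix B, starts from the same instance as Theorem 2. On one short hidden interval, every payment now buys the noise level of the interval's right endpoint. The learner must find this discount in order to benefit from it.

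## 6 Summary and Future Work

Both regret upper bounds for paid linear regression follow from one variance computation, together with a scalar tail bound when the covariances are unknown. Both lower bounds follow by perturbing one instance. For known covariances, the bounds now match in $T$ up to a constant.

We have not determined the optimal dependence on $d$, for which the Frobenius norm may be too coarse. We also leave open whether any logarithmic factor is necessary when the covariances are unknown.

## Appendix A: Properties of the Problem

*Proof of Claim 1.* The noise is centered and independent of $x$, so
$$\ell(c,\nu)=\mathbb E(x^\top\nu-y)^2+\nu^\top\Sigma_n(c)\nu+\lambda c.$$
This gives (1). Every $c\in[0,1]$ has a grid point $c'\in[c,c+1/K]$. By (1) and monotonicity, $\ell^\circ\le\ell(c',\nu)\le\ell(c,\nu)+\lambda/K$ whenever $\|\nu\|\le S$. Take the infimum over $c$ and $\nu$. ∎

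*Proof of Claim 2.* Write the $j$-th coordinate of $z$ as $\mu_j+g_j$, with $g_j$ centered. The means satisfy $\sum_j\mu_j^2\le2S^4$. The first $d$ variables $g_j$ are $2R^2S^2$-subgaussian, and the last is $R^2S^2$-subgaussian. By $(\mu_j+g_j)^2\le2\mu_j^2+2g_j^2$, the triangle inequality in $L^2$, and Fact 1,
$$(\mathbb E\|z\|^4)^{1/2}\le\sum_{j=1}^{d+1}\Big(2\mu_j^2+2(\mathbb Eg_j^4)^{1/2}\Big)\le4S^4+8(2d+1)R^2S^2\le24B=\frac V2.$$
By (2), $\ell(c,\nu)\le2\,\mathbb E\|z\|^2+\lambda\le V+\lambda$. ∎

## Appendix B: Proofs of the Lower Bounds

The algorithm may be randomized and may predict nonlinearly. Fix $d=1$, $\theta^*=S=1$, $R^2=2$ and $\lambda=1/2$. The instance $(a,v)$ has features $\mathcal N(0,a)$ and noise $\mathcal N(0,v(c))$, where $0<a\le2$ and $v:[0,1]\to[0,1]$ is nonincreasing. These instances satisfy all the assumptions of Section 3 and of MJC.

Given the past, $c_t=c$ and $\hat x_t$, the label is Gaussian with mean $\frac{a}{a+v(c)}\hat x_t$ and variance $\frac{av(c)}{a+v(c)}$. The best prediction is thus linear, with a coefficient in $[0,1]$. It follows that
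$$\ell^*(c)=\frac{a\,v(c)}{a+v(c)}+\frac c2,\qquad \mathrm{Reg}(T)\ge\mathbb E\sum_{t=1}^T\big(\ell^*(c_t)-\ell^*\big).\tag{7}$$
The *flat instance* is $(1,f)$. Since $\frac{f(c)}{1+f(c)}=\frac{1-c}{2}$, it has $\ell^*(c)=1/2$ for all $c$.

Let $P_0$ and $P$ be the laws of the interaction under $(1,f)$ and $(a,v)$, where the algorithm receives the same inputs in both. Observing $(\hat x_t,y_t)$ is equivalent to observing $(x_t,n_t)$, whose components are independent given $\mathcal F_{t-1}$. Writing $\mathrm{kl}(p,q)=\mathrm{KL}(\mathcal N(0,p),\mathcal N(0,q))$, the chain rule gives
$$\mathrm{KL}(P_0,P)=T\,\mathrm{kl}(1,a)+\mathbb E_0\sum_{t=1}^T\mathrm{kl}\big(f(c_t),v(c_t)\big).\tag{8}$$

**Lemma 2.** *Consider $m\ge2$ instances with laws $P_1,\dots,P_m$, and disjoint intervals $J_1,\dots,J_m$. Suppose that in instance $k$, every $c\notin J_k$ has $\ell^*(c)\ge\ell^*+\Delta$, where $\Delta>0$. If $\frac1m\sum_k\mathrm{KL}(P_0,P_k)\le\frac18$, then one of these instances has $\mathrm{Reg}(T)\ge\Delta T/4$.*

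*Proof.* Let $F_k$ be the fraction of rounds with $c_t\in J_k$, so that $\sum_kF_k\le1$. By Pinsker's inequality (Fact 3) and concavity of the square root,
$$\frac1m\sum_k\mathbb E_kF_k\le\frac1m\sum_k\mathbb E_0F_k+\sqrt{\frac1{2m}\sum_k\mathrm{KL}(P_0,P_k)}\le\frac12+\frac14.$$
Hence $\mathbb E_k[1-F_k]\ge1/4$ for some $k$, and (7) gives the bound. ∎

### B.1 Known Noise Covariances

*Proof of Theorem 2.* Let $\epsilon=1/(2\sqrt T)$, and take the two instances $\big(\frac1{1+\eta},f\big)$ with $\eta=\pm\epsilon$. With $u=(1-c)/2$ we have $f(c)=u/(1-u)$, and (7) becomes
$$\ell^*(c)=\frac12-\frac{\eta u^2}{1+\eta u}.$$

- If $\eta=-\epsilon$, then $\ell^*(1)=\frac12$, while $\ell^*(c)\ge\frac12+\frac\epsilon{16}$ for $c<\frac12$. Take $J_1=[\frac12,1]$.
- If $\eta=\epsilon$, then $\ell^*(0)\le\frac12-\frac\epsilon5$, while $\ell^*(c)\ge\frac12-\frac\epsilon{16}$ for $c\ge\frac12$. Take $J_2=[0,\frac12)$.

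In both cases we may use $\Delta=\epsilon/16$. By (8) and Fact 4, both divergences are at most $T\epsilon^2/2=1/8$. Lemma 2 gives $\mathrm{Reg}(T)\ge\epsilon T/64=\sqrt T/128$. ∎

### B.2 Unknown Noise Covariances

*Proof of Theorem 4.* Let $m=\lceil3T^{1/3}\rceil\le4T^{1/3}$ and $h=1/(2m)$. For $k\in[m]$, put $J_k=[(k-1)h,kh)\subseteq[0,\frac12)$. Instance $k$ is $(1,v_k)$, where $v_k=f(kh)$ on $J_k$ and $v_k=f$ elsewhere. This profile is nonincreasing.

By (7), $\ell^*(c)=1/2$ outside $J_k$, while
$$\ell^*\big((k-1)h\big)=\frac{1-kh}2+\frac{(k-1)h}2=\frac12-\frac h2.$$
So we may use $\Delta=h/2=1/(4m)$. For $c\in J_k$,
$$0\le\frac{f(c)}{f(kh)}-1=\frac{2(kh-c)}{(1+c)(1-kh)}\le4h=\frac2m.$$
By Fact 4, a round contributes at most $2/m^2$ to (8) if $c_t\in J_k$, and nothing otherwise. The intervals are disjoint, so
$$\frac1m\sum_k\mathrm{KL}(P_0,P_k)\le\frac{2T}{m^3}\le\frac2{27}<\frac18.$$
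Lemma 2 gives $\mathrm{Reg}(T)\ge T/(16m)\ge T^{2/3}/64$. ∎

**Remark 2.** The profiles that MJC use for this bound are Lipschitz. To retain that property, take $v_k(c)=f(\min\{2c-(k-1)h,\,kh\})$ on $J_k$. This value lies between $f(kh)$ and $f(c)$, so the divergence bound still holds. The midpoint of $J_k$ has loss $1/2-h/4$, and the lower bound becomes $T^{2/3}/128$.

## Appendix C: Useful Standard Results

See Lattimore and Szepesvári (2020, Chapters 5 and 14) for the basic inequalities below.

**Fact 1 (subgaussian tails).** A centered $\sigma^2$-subgaussian scalar $g$ satisfies $\Pr(|g|>u)\le2e^{-u^2/(2\sigma^2)}$ for $u\ge0$. Integrating, $\mathbb Eg^4\le\int_0^\infty8u^3e^{-u^2/(2\sigma^2)}\,du=16\sigma^4$.

**Fact 2 (Hoeffding).** The average of $i$ independent variables with values in $[0,H]$ exceeds its mean by more than $u\ge0$ with probability at most $e^{-2iu^2/H^2}$.

**Fact 3 (Pinsker and the chain rule).** If $F$ takes values in $[0,1]$, then $\mathbb E_QF\le\mathbb E_PF+\sqrt{\mathrm{KL}(P,Q)/2}$. For joint laws,
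$$\mathrm{KL}(P_{XY},Q_{XY})=\mathrm{KL}(P_X,Q_X)+\mathbb E_P\,\mathrm{KL}(P_{Y|X},Q_{Y|X}).$$

**Fact 4 (Gaussian divergence).** If $p,q>0$ and $\rho=p/q\ge1/2$, then
$$\mathrm{kl}(p,q)=\tfrac12(\rho-1-\ln\rho)\le\tfrac12(\rho-1)^2,$$
because $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$.
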